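# A Square-Root Law for Additive Bushfires, and Power Flow Planning with Polylogarithmic Regret per Change on Homogeneous Terrain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power system threatened by a bushfire must be dispatched while the spread and containment probabilities are still being learned. For a Moore-neighborhood fire with $\Lambda$ stationary stretches in $T$ periods, Xu et al. (2024) obtained regret of order $\sqrt{\Lambda T\ln T}$ and argued heuristically that this is nearly optimal. We show that on homogeneous terrain the power of $T$ disappears for a large class of fires. The reason is a square-root law for planar growth: with high probability, a fire that burns a given node in $L$ periods burns at least $L^2$ node-periods in total, up to logarithmic factors. We prove this for every additive spread rule whose ignition probabilities are bounded below, from every initial set and uniformly through the critical point. Additive rules include all monotone cases of the model of Xu et al.; we also cover a class of fast non-monotone fires. For these fires, with transition probabilities bounded away from 0 and 1 and spatially constant within distance $D$ of the network, we give an algorithm with regret $\tilde O(\Lambda+\sqrt{\Lambda T/D})$. A one-bus example has regret $\Omega(\Lambda)$, so this rate is optimal up to logarithms when $D\ge T/\Lambda$. If the probabilities drift with total variation $V$, the regret on homogeneous terrain is $\tilde O(1+\sqrt{VT})$. The upper bounds allow any bounded operating cost and changes that react to the fire.

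## 1. Introduction

A bushfire can force generators and lines out of service between one dispatch decision and the next. The operator therefore needs a forecast of the fire, which depends on spread and containment probabilities that move with the weather and the work of fire crews. Recent studies treat wildfire risk through adversarial spread models (Brun et al. 2026) or Markov decision processes (Zhao et al. 2026). Xu et al. (2024) posed the learning problem: plan the optimal power flow (OPF) online, and compete with an operator who knows the current probabilities.

Their algorithm adapts the change point test of Auer et al. (2019) and has regret $O(\sqrt{\Lambda T\ln T})$. The analysis assumes sub-Gaussian estimation errors, piecewise constant probabilities and a direct current (DC) model. They leave the removal of these assumptions open, as well as the optimality of the rate. This study addresses three questions:

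(i) How much data must a fire generate in order to keep threatening a fixed asset?

(ii) What is the true cost of not knowing its parameters?

(iii) What happens when the parameters drift or react to the fire?

The second question depends on the first. With a fixed number of observations per period, estimation errors decay like $t^{-1/2}$. This gives logarithmic regret per change under squared loss (Gafni et al. 2026), but regret $\sqrt{\Lambda T}$ under the piecewise linear costs of dispatch. In a fire, however, every burning node is an observation, and errors matter only while the fire is next to the network. The dangerous fire is one that stays small and keeps returning to the same place.

It is easy to believe that no such fire exists when fires die quickly or spread linearly. The difficulty is the critical regime between the two, which a minimax guarantee cannot exclude. In one space dimension, lower bounds on the width of a critical cluster follow from the behavior of its rightmost point (Durrett et al. 1989, Duminil-Copin et al. 2018). In higher dimensions, ancestral lines have a renewal structure going back to Kuczek (1989) and Neuhauser (1992). Birkner et al. (2013) use it to prove diffusive behavior at each supercritical parameter, and point to the approach to criticality as an open problem. We are not aware of an earlier bound on occupation time in terms of burned volume that holds uniformly through criticality in the plane.

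The contributions are as follows.

(i) *A square-root law.* For every additive rule with ignition probabilities bounded below, the time a node spends burning is, with high probability, at most a polylogarithm times the square root of the total burned volume (Theorem 1). No symmetry, survival or distance from criticality is assumed. The result applies in particular to critical oriented percolation on the Moore neighborhood in $2+1$ dimensions.

(ii) *The minimax rate on homogeneous terrain.* Under Assumption 1 below, the regret is polylogarithmic per change once the homogeneous zone around the network has radius $T/\Lambda$ (Theorem 2). This is optimal up to logarithms (Theorem 3, for a small probability margin $\kappa$).

(iii) *Weaker modeling assumptions.* Under Assumption 1 we need no hypothesis on estimation errors, no piecewise constancy and no DC approximation. On homogeneous terrain, a variation budget $V\ge1$ costs $\tilde O(\sqrt{VT})$, compared with the rate $V^{1/3}T^{2/3}$ for general convex costs (Besbes et al. 2015).

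Section 2 sets up the model. Section 3 gives the algorithm and the theorems, and Section 4 discusses what remains open. All proofs are in the appendix.

## 2. Problem Formulation

### 2.1. Electricity network operational problem

The region is a set of nodes $\mathcal G\subseteq\mathbb Z^2$ with the king-move distance. Let $B_t\subseteq\mathcal G$ be the set burning in period $t$. In each period $t=0,\dots,T-1$, the operator has seen $B_0,\dots,B_t$, chooses a strategy $\pi_t$ from a feasible set $\Pi_t$, and pays
$$C_t(\pi_t;\,B_{t+1}\cap\mathcal X)\in[0,\bar C].$$
Here $\mathcal X$ is the finite set of *vulnerable nodes*, those on a line or close to a bus. Both $\Pi_t$ and $C_t$ are known in period $t$, and we assume that expected costs attain their minima over $\Pi_t$.

This includes the DC model with load shedding of Xu et al. (2024). It also includes alternating current models and exact redispatch after outages. We study the cost of learning, and take a solver for the one-period problem as given.

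### 2.2. Bushfire spread model

Let $\mathcal N=\{-1,0,1\}^2$. The *pattern* at node $x$ is $\eta_t(x)=\{e\in\mathcal N:x+e\in B_t\}$. A *rule* assigns a probability $\theta(\eta)$ to each $\eta\subseteq\mathcal N$, with $\theta(\emptyset)=0$. Given the past, nodes burn independently in period $t+1$, node $x$ with probability $\theta(\eta_t(x))$.

The model of Xu et al. (2024), with spread probability $p^+$ and containment probability $p^-$, is
$$\theta(\eta)=\begin{cases}1-p^-,&0\in\eta,\\ 1-(1-p^+)^{|\eta|},&0\notin\eta.\end{cases}\tag{1}$$

A rule is *additive* (Harris 1978) if $\theta(\eta)=\Pr(S\cap\eta\ne\emptyset)$ for some random set $S\subseteq\mathcal N$. In words, each node draws a set of nodes from which it would catch fire. We call a rule *fast* if $\theta(\eta)\ge1-0.69^{\min\{|\eta|,2\}}$ for all $\eta$.

**Proposition 1.** *Let $p^+,p^-\in(0,1)$.*

*(a) Rule (1) is nondecreasing in $\eta$ if and only if $p^-\le(1-p^+)^8$, and in that case it is additive.*

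*(b) Rule (1) is fast if $p^+\ge0.31$ and $p^-\le0.47$.*

*(c) The rule $\theta(\eta)=1-\prod_{e\in\eta}(1-p_e)$ is additive for all $(p_e)_{e\in\mathcal N}\in[0,1]^9$.*

For each $p^-\le0.05$, the range in (a) runs from fires that die out to fires that can survive forever, so it crosses the critical point. Part (c), with $p_0=1-p^-$, is the variant of (1) in which a contained node can be relit by its neighbors in the same period. It is additive at all parameter values and allows wind.

### 2.3. Operational management against bushfire

Fix $\kappa\in(0,1/2)$. A rule is *admissible* if it is additive or fast, and $\kappa\le\theta(\eta)\le1-\kappa$ for all $\eta\neq\emptyset$. Let $\mathcal H_t$ be the history up to period $t$, including the current rules, which the operator does not see.

**Assumption 1.** *Each $x\in\mathcal X$ has a known depth $D_x\in\{1,\dots,T\}$ such that the square $Q_x=\{y:\|y-x\|_\infty<D_x\}$ lies in $\mathcal G$. Given $\mathcal H_t$, the nodes of $\bigcup_xQ_x$ are updated independently, and those in $Q_x$ follow a common $\mathcal H_t$-measurable admissible rule $\theta_{x,t}$.*

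Nothing is assumed outside these squares. In a finite grid divided into areas, as in Xu et al. (2024), $D_x$ is the distance from $x$ to the outside of its area, capped at $T$. *Homogeneous terrain* means $D_x=T$ for all $x\in\mathcal X$. The rules may depend on the past of the fire and on earlier decisions.

With $\bar c_t(\pi)=\mathbf E[C_t(\pi;B_{t+1}\cap\mathcal X)\mid\mathcal H_t]$, the regret is
$$R(T)=\mathbf E\sum_{t=0}^{T-1}\Big(\bar c_t(\pi_t)-\min_{\pi\in\Pi_t}\bar c_t(\pi)\Big).$$
Throughout, $K$ and $c$ denote positive constants that depend only on $\kappa$ and may change from line to line.

## 3. Online Optimization Algorithm

### 3.1. Estimation of model parameters

A fire that has burned $N$ node-periods reveals its rule to accuracy about $N^{-1/2}$. The main theorem says how large $N$ must be after repeated visits to one node, which we take to be the origin $o$.

**Theorem 1 (square-root law).** *Let $\theta$ be fast, or additive with $\theta(\{e\})\ge\kappa$ for all $e\in\mathcal N$. Run the fire on $\mathbb Z^2$ with rule $\theta$ from any initial set. For $T\ge1$, put*
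$$L_t=\#\{s\le t:o\in B_s\},\qquad N_t=\sum_{s=0}^t\big|B_s\cap[-2T,2T]^2\big|.$$
*For every $\delta\in(0,1/3]$, with probability at least $1-\delta$,*
$$L_t\le K\ln^8(T/\delta)\,\sqrt{N_t}\qquad\text{for all }t\le T.$$

*Remark.* The exponent $1/2$ is sharp for additive rules. Take the voter rule $\theta(\eta)=|\eta|/9$, started from a square of radius $\lceil\sqrt T\rceil$ around $o$. Then $\mathbf E|B_t|$ is constant, and $\Pr(o\in B_t)\ge c$ for $t\le T$ because the ancestor of $o$ performs a random walk. Hence $L_T\ge cT$ and $N_T\le KT^2$ with probability bounded below.

The idea of the proof is to trace each burning node back along a canonical ancestral line. At its renewal times this line is a planar random walk, so it meets $o$ only polylogarithmically often. Different visits to $o$ therefore have almost disjoint families of descendants. This alone bounds only the *expected* volume, which could be carried by rare, very large fires that are of no use to the operator. The main work is to build a renewal structure from pieces of small fires only, and to show that a bounded number of such pieces cannot add up to a much larger fire.

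We estimate the rule by intersecting confidence intervals, following Goldenshluger and Nemirovski (1997). Fix $x\in\mathcal X$ and a period $t$ with $\eta=\eta_t(x)\ne\emptyset$. A *sample* is a pair $(y,r)$ with $y\in Q_x$, $r<t$ and $\eta_r(y)=\eta$. Its outcome is $\mathbb I\{y\in B_{r+1}\}$. Order the samples by period, breaking ties by a fixed order on nodes, and let $\bar\theta_n$ be the mean of the latest $n$ outcomes. With $\iota=4\ln T$, set
$$I_0=[0,1],\qquad I_n=\Big[\bar\theta_n-2\sqrt{\iota/n},\ \bar\theta_n+2\sqrt{\iota/n}\Big].\tag{2}$$
The estimate $\hat\theta_{x,t}$ is the midpoint of $I_0\cap\dots\cap I_n$, for the largest available $n$ at which this intersection is nonempty.

### 3.2. Online learning algorithm

**Algorithm 1.** In each period $t$:

1. For each $x\in\mathcal X$, set $\hat\theta_{x,t}=0$ if $\eta_t(x)=\emptyset$. Otherwise compute $\hat\theta_{x,t}$ from (2).
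2. Choose $\pi_t\in\Pi_t$ to minimize the expected cost when the nodes $x\in\mathcal X$ burn independently with probabilities $\hat\theta_{x,t}$.

The algorithm does not use $\kappa$ or any information about how the rules change. For an interval $I$ of periods, let $\Delta_x(I)=\max_{s,t\in I}\|\theta_{x,s}-\theta_{x,t}\|_\infty$.

**Theorem 2.** *Under Assumption 1, for $T\ge3$, Algorithm 1 satisfies*
$$R(T)\le K\bar C\ln^{10}T\ \sum_{x\in\mathcal X}\mathbf E\min_{\mathcal P}\sum_{I\in\mathcal P}\Big(\sqrt{1+|I|/D_x}+|I|\,\Delta_x(I)\Big),\tag{3}$$
*where $\mathcal P$ ranges over the partitions of $\{0,\dots,T-1\}$ into intervals. In particular, let $D=\min_xD_x$.*

*(a) If each sequence $(\theta_{x,t})_t$ consists of at most $\Lambda$ constant stretches, then*
$$R(T)\le K\bar C|\mathcal X|\ln^{10}T\ \big(\Lambda+\sqrt{\Lambda T/D}\big).$$

*(b) If $\sum_t\|\theta_{x,t+1}-\theta_{x,t}\|_\infty\le V$ for each $x$, then*
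$$R(T)\le K\bar C|\mathcal X|\ln^{10}T\ \big(1+\sqrt{VT}+\sqrt{T/D}+(VT^2/D)^{1/3}\big).$$

**Theorem 3.** *Let $\kappa\le4^{-9}$ and $\Lambda,D\in\{1,\dots,T\}$. There is a one-bus system with $\bar C=|\mathcal X|=1$ and depth $D$ on which every algorithm has*
$$R(T)\ge c\,\big(\Lambda+\sqrt{\Lambda T}/D\big)$$
*for some deterministic sequence of admissible monotone rules (1) with at most $\Lambda$ constant stretches.*

*Remark.* For fixed $\kappa\le4^{-9}$, $\bar C$ and $|\mathcal X|$, the minimax regret is therefore $\Lambda$ up to logarithmic factors whenever $D\ge T/\Lambda$. Xu et al. (2024) report two to five changes per day, with 15-minute periods and 25-meter cells. At that resolution, $D\ge T/\Lambda$ asks for roughly a kilometer of uniform terrain. A vulnerable node on the border between two areas has $D_x=1$, and for it (3) gives only the earlier order $\sqrt{\Lambda T}$. Our constants and logarithmic powers are large, so the theorems identify rates and are not numerical guarantees.

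## 4. Conclusions

An additive fire cannot keep returning to one place without burning a large volume, and so revealing its own parameters. On homogeneous terrain this reduces the cost of learning from $\sqrt{\Lambda T}$ to $\Lambda$, up to logarithms, and the reduction holds through the critical regime.

Three questions remain. First, we do not cover rule (1) when it is neither monotone nor fast. The second case study of Xu et al. (2024) lies in the fast range, but part of the first does not. Second, for $D<T/\Lambda$ our upper and lower bounds differ in their dependence on $D$. Third, we do not know whether the drift rate $\sqrt{VT}$ is optimal.

## Appendix A. Technical Proofs

We use two published results.

**Disjoint occurrence** (van den Berg and Kesten 1985, Reimer 2000). On a finite product probability space, the probability that several events occur on disjoint sets of coordinates is at most the product of their probabilities.

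**Oriented percolation.** Let $\xi_0=\{0\}\subset\mathbb Z$, and let each $i\in\xi_j$ put each of $i\pm1$ into $\xi_{j+1}$ independently with probability $p$. If $p>2/3$, the process survives with positive probability (Liggett 1995). On survival, $|\xi_j|/j$ then converges almost surely to a positive constant (Durrett 1984).

### A.1. Proof of Proposition 1

Comparing the patterns $\mathcal N\setminus\{0\}$ and $\mathcal N$ shows that monotonicity requires $p^-\le(1-p^+)^8$. Suppose this holds. Let $S'$ contain each nonzero element of $\mathcal N$ independently with probability $p^+$. If $S'=\emptyset$, set $S=\emptyset$ with probability $p^-/(1-p^+)^8$. In all other cases set $S=S'\cup\{0\}$. Then $\Pr(S\cap\eta\neq\emptyset)$ equals (1), so the rule is additive and hence monotone.

Part (b) follows from $0.47<0.69^2$. For (c), put each $e$ in $S$ independently with probability $p_e$. ∎

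### A.2. Proof of Theorem 1

We first treat additive rules. A *vertex* is a pair $v=(x,t)\in\mathbb Z^2\times\mathbb Z$, and $t(v)=t$ is its *level*. Write $o_s=(o,s)$.

Attach to the vertices independent pairs $(S_v,e_v)$, called the *data*. Here $S_v$ has the law of $S$, and $e_v$ is uniform on $S_v$ when $S_v\neq\emptyset$. The *parents* of $v=(x,t)$ are the vertices $(x+e,t-1)$ with $e\in S_v$. A *path* runs from parents to children and may be a single vertex. We write $y\to v$, and call $v$ a *descendant* of $y$, if a path leads from $y$ to $v$.

The fire $B^A_t$ started from $A$ is realized by the descendants of $A\times\{0\}$ at level $t$. Put $N^A_t=\sum_{s\le t}|B^A_s|$.

Fix an integer $m\ge1$. For an integer $\ell\geq1$, call a finite set $A$ *$\ell$-small* if $\Pr(N^A_{4\ell}\le m)\ge3/4$. Subsets and translates of an $\ell$-small set are $\ell$-small, and such a set has at most $m$ elements.

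**Lemma 1.** *Let $A$ be finite, and let $\sigma$ be the first $t\ge0$ at which $B^A_t$ is not $\ell$-small or $N^A_t>m$. Let $\mathcal T=\{0\le s<\min(\ell,\sigma):o\in B^A_s\}$. Then*
$$\mathbf E|\mathcal T|\le K\ln^{9/2}(2\ell m)\sqrt m.$$

*Proof.* We write "small" for "$\ell$-small". We may assume that $A$ is nonempty and small, so singletons are small. Put
$$M=m(9\ell)^3,\qquad q=\lceil4\log_2M\rceil.$$
Let $\mathcal R$ consist of the vertices at levels $0,\dots,4\ell$ within distance $4\ell$ of $A$. It contains the fire up to level $4\ell$, and $|\mathcal R|\le M$.

Say that $y$ is *linked* to $v$, written $y\rightsquigarrow v$, if $y\to v$ and the descendant sets of $y$ at levels $t(y),\dots,t(v)-1$ are all small and have total size at most $m$. The following properties are immediate.

- **(L1)** Whether $y\rightsquigarrow v$ depends only on the data at levels in $(t(y),t(v)]$. Every vertex is linked to itself and to its children.
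- **(L2)** If $y\rightsquigarrow v$ and $y\to z\to v$, then $y\rightsquigarrow z$ and $z\rightsquigarrow v$.
- **(L3)** If $y$ descends from $A\times\{0\}$, $y\to v$ and $t(v)\le\sigma$, then $y\rightsquigarrow v$.

**Step 1. A few links reach few vertices.** Let $\mathcal C_0=A\times\{0\}$. Let $\mathcal C_{j+1}$ consist of the vertices $v$ with $t(v)\le4\ell$ and $y\rightsquigarrow v$ for some $y\in\mathcal C_j$. These sets increase with $j$. We claim that
$$\mathbf E|\mathcal C_5|\le Kq^6m.\tag{4}$$
The proof combines a ghost field (Aizenman and Barsky 1987) with disjoint occurrence, in the spirit of the tightness bounds of Hutchcroft (2021).

Independently of the data, declare each vertex at levels $0,\dots,4\ell$ a *ghost* with probability $1/(4m)$. A given small set at a given level $t\ge0$ has a path to a ghost with probability at most $1/4+m/(4m)=1/2$. It therefore has $q$ vertex-disjoint paths to ghosts with probability at most $2^{-q}$. This event is independent of the data at levels up to $t$. Also, a given set of at most $m$ vertices contains $q$ ghosts with probability at most $4^{-q}$.

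By a union bound, the following hold with probability at least $1-M^{-2}$, for all $y\in\mathcal R$ and $t(y)\le t\le4\ell$.

(i) If the descendant set of $y$ at level $t$ is small, it has fewer than $q$ disjoint paths to ghosts. The same holds for $A\times\{0\}$.

(ii) If $y$ has at most $m$ descendants up to level $t$, fewer than $q$ of them are ghosts.

Work on this event. Let $X_j$ be the largest number of disjoint paths from $\mathcal C_j$ to ghosts, so $X_0<q$. We show that $X_{j+1}\le10qX_j$.

Take disjoint paths $\gamma_1,\gamma_2,\dots$ from $\mathcal C_{j+1}$ to ghosts, with starting levels $s_1\le s_2\le\cdots$. Choose $y_i\in\mathcal C_j$ linked to the start of $\gamma_i$, and extend $\gamma_i$ backward to a path $\Gamma_i$ from $y_i$.

Fix $i$, and suppose that $\Gamma_k$ meets $\Gamma_i$ for some $k<i$. They meet below level $s_i$, because $\gamma_k$ and $\gamma_i$ are disjoint. From the meeting point on, $\Gamma_k$ consists of descendants of $y_i$. There are two cases.

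- The path $\Gamma_k$ ends below level $s_i$. By (ii), there are fewer than $q$ such $k$.
- The path $\gamma_k$ has a vertex at level $s_i$ with a parent among the descendants of $y_i$ at level $s_i-1$. That descendant set is small, and each vertex has at most nine children. By (i), there are fewer than $9q$ such $k$.

Each $\Gamma_i$ thus meets fewer than $10q$ earlier paths. Greedy coloring splits the $\Gamma_i$ into $10q$ families of disjoint paths, which proves $X_{j+1}\le10qX_j$.

Each ghost in $\mathcal C_5$ is itself a path, so $\mathcal C_5$ contains at most $q(10q)^5$ ghosts. Taking expectations gives $\mathbf E|\mathcal C_5|/(4m)\le q(10q)^5+1$, which is (4).

**Step 2. A renewal structure made of links.** Put $Y_0(v)=v$. For $v=(x,t)$ with $S_v\ne\emptyset$, put $Y_1(v)=(x+e_v,t-1)$. For $r\ge2$, let $Y_r(v)$ be the lexicographically first vertex at level $t(v)-r$ that is linked to $v$, if one exists.

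Define *hops* by induction on their length $r\ge1$. The pair $(Y_r(v),v)$ is a hop if $Y_r(v)$ exists and no sequence of shorter hops leads from level $t(v)-r$ to $v$. A *chain* is a sequence of consecutive hops, possibly empty.

Write $y\Rightarrow v$ if a chain leads from $y$ to $v$, and say then that $v$ is *reached from level* $t(y)$. These notions commute with translations. Whether $(y,v)$ is a hop, and whether $y\Rightarrow v$, depend only on the data at levels in $(t(y),t(v)]$.

**(C1)** *If $y\rightsquigarrow v$ or $y\Rightarrow v$, then $v$ is reached from every level in $[t(y),t(v)]$.*

For a link, (L2) shows that $Y_r(v)$ exists for each $1\le r\le t(v)-t(y)$. Either it forms a hop with $v$, or shorter hops already lead from its level to $v$. For a chain, apply this to the hop that spans the given level, and append the remaining hops.

**(C2)** *At most one chain leads from a given level to $v$.*

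Suppose two such chains have different last hops $(y,v)$ and $(y',v)$. Their lengths differ, so we may assume $t(y')<t(y)$. By (C1), $y$ is reached from level $t(y')$. Appending $(y,v)$ gives a sequence of shorter hops from level $t(y')$ to $v$, which contradicts the definition of the hop $(y',v)$. So the last hops agree, and induction finishes the argument.

Let $u(r)$ be the probability that $v$ is reached from level $t(v)-r$, and let $U(n)=\sum_{r=0}^{n-1}u(r)$. By (C1), $u$ is nonincreasing, so $1\le U(2n)\le2U(n)$. By (C2) and translation invariance,
$$u(r)=\mathbf E\,\#\{v:y\Rightarrow v,\ t(v)=t(y)+r\}.\tag{5}$$

We also need the bound
$$G:=\sum_{r=0}^{\ell-1}\Pr(o_0\Rightarrow o_r)\le K\ln(2\ell).\tag{6}$$
Let $f(x,r)$ be the probability that $(o_0,(x,r))$ is a hop. The hops of a chain use disjoint sets of levels, so $\Pr(o_0\Rightarrow(x,r))=\sum_kf^{*k}(x,r)$.

The total mass of $f$ is at most one. Otherwise its restriction to some range $r\le r_0$ would have mass $a>1$, and (5) would give $a^k\le kr_0+1$ for all $k$.

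Moreover, $f(x,1)\ge\kappa/9$ for $x\in\mathcal N$. The spatial marginal $\bar f$ of $f$ is therefore $\kappa$ times the uniform law on $\mathcal N$, plus a measure of mass at most $1-\kappa$. The $j$-fold convolution of that uniform law has atoms of size at most $K/(j+1)$. Hence
$$\bar f^{*k}(0)\le\mathbf E\frac{K}{1+\mathrm{Bin}(k,\kappa)}\le\frac K{k+1}.$$
Summing over $k<\ell$ proves (6).

**Step 3. Assigning a family to each visit.** Call $v$ an *inner descendant* of $y$ if both $y\Rightarrow v$ and $y\rightsquigarrow v$. Call $z$ an *exit* of $y$ if $y\Rightarrow z$ and $z$ is the first vertex of that chain to which $y$ is not linked. The *age* of a descendant of $y$ is its level minus $t(y)$.

Let $U_1(n)$ be the expected number of inner descendants of age less than $n$. Let $g(r)$ be the expected number of exits of age $r$, so $g(0)=0$. A chain from $y$ either ends at an inner descendant or passes through an exit. By independence of levels,
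$$U(n)\le U_1(n)+U(n)\sum_{r<n}g(r).$$
From now on, let $n$ be the largest integer in $[1,\ell]$ with $\sum_{r<n}g(r)\le1/2$. Then $U_1(n)\ge U(n)/2$.

Define the *family* $\mathcal F(y)$ as follows.

- If $n=\ell$, it consists of the inner descendants of $y$ of age less than $n$.
- If $n<\ell$, take every exit $z$ of $y$ of age at most $n$, and collect the inner descendants of $z$ of age less than $n$.

In the second case $\sum_{r\le n}g(r)>1/2$, and by (C2) each member of $\mathcal F(y)$ determines its exit. So in both cases
$$\mathbf E|\mathcal F(y)|\ge U(n)/4.\tag{7}$$

Let $\mathcal Z=\bigcup_{s\in\mathcal T}\mathcal F(o_s)$. This set has three properties.

**(Z1)** The event $\{z\in\mathcal Z\}$ depends only on the data at levels up to $t(z)$.

**(Z2)** The set $\mathcal Z$ lies below level $3\ell$, is contained in $\mathcal C_4$, and consists of vertices reached from level 0.

Indeed, (L3) gives $o_s\in\mathcal C_1$ for $s\in\mathcal T$, and (C1) shows that $o_s$ is reached from level 0. The chain vertex before an exit lies in $\mathcal C_2$, the exit in $\mathcal C_3$, and its inner descendants in $\mathcal C_4$.

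**(Z3)** The set $\mathcal Z$ lies within $2n$ consecutive levels.

This is clear if $n=\ell$. If $n<\ell$, then (L3) forces every exit of $o_s$, $s\in\mathcal T$, to lie above level $\sigma$. Since $s<\sigma$, all of $\mathcal Z$ lies at levels in $(\sigma,\sigma+2n)$.

**Step 4. The families barely overlap.** Suppose that $v\in\mathcal F(o_s)\cap\mathcal F(o_{s'})$ with $s<s'$ in $\mathcal T$. By (L3) and (C1), $o_{s'}$ is reached from level $s$. Continuing to $v$ gives a chain from level $s$ to $v$, which by (C2) starts at $o_s$. Thus $o_s\Rightarrow o_{s'}$.

The expected number of sequences $s_1<\dots<s_q$ in $[0,\ell)$ with $o_{s_1}\Rightarrow\cdots\Rightarrow o_{s_q}$ is at most $\ell G^{q-1}$, and $G\ge1$. If some vertex lies in at least $2qG$ families, there are at least $(2G)^q$ such sequences, because $\binom jq\ge(j/q)^q$. By Markov's inequality this has probability at most $\ell2^{-q}\le M^{-3}$.

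The event $\{s\in\mathcal T\}$ is independent of $\mathcal F(o_s)$, and $\sum_{s\in\mathcal T}|\mathcal F(o_s)|\le\ell M$ always. Together with (7), this gives
$$\tfrac14U(n)\,\mathbf E|\mathcal T|\le\mathbf E\sum_{s\in\mathcal T}|\mathcal F(o_s)|\le2qG\,\mathbf E|\mathcal Z|+1.\tag{8}$$

**Step 5. One more link gives a second factor $\mathbf E|\mathcal T|$.** Let
$$\mathcal W(z)=\{v:Y_r(v)=z\text{ for some }0\le r<\ell\}.$$
By translation invariance and (L3),
$$W:=\mathbf E|\mathcal W(z)|=\sum_{r=0}^{\ell-1}\Pr\big(Y_r(o_r)\text{ exists}\big)\ge\mathbf E|\mathcal T|.\tag{9}$$
For $z\in\mathcal Z$, we have $\mathcal W(z)\subseteq\mathcal C_5$. It remains to bound the overlap of these sets.

Call a level $s\in[0,t(v)]$ *active* for $v$ if $Y_{t(v)-s}(v)$ exists and is reached from level 0. If $s_1<\dots<s_q$ are active, then by (C1) the vertex $Y_{t(v)-s_i}(v)$ is reached from level $s_{i-1}$ for each $i\ge2$.

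The data above level $s_i$ determine that vertex, and also the corresponding events for all larger indices. Given these data, the event for index $i$ has probability at most $u(s_i-s_{i-1})$. So the $q$ levels are all active with probability at most $\prod_{i\ge2}u(s_i-s_{i-1})$.

For a given $v\in\mathcal R$, the expected number of such active sequences with all gaps less than $2n$ is thus at most $(4\ell+1)(2U(n))^{q-1}$. Apply Markov's inequality as in Step 4, and take a union bound over $v$. With probability at least $1-M^{-2}$, every $v\in\mathcal R$ has fewer than $4qU(n)$ active levels among any $2n$ consecutive levels.

On this event, (Z2) and (Z3) show that each vertex lies in at most $4qU(n)$ of the sets $\mathcal W(z)$, $z\in\mathcal Z$. In any case $\sum_{z\in\mathcal Z}|\mathcal W(z)|\le\ell M$. By (Z1), $\{z\in\mathcal Z\}$ is independent of $\mathcal W(z)$, so
$$W\,\mathbf E|\mathcal Z|=\mathbf E\sum_{z\in\mathcal Z}|\mathcal W(z)|\le4qU(n)\,\mathbf E|\mathcal C_5|+1.\tag{10}$$

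Combine (8) and (10). The factor $U(n)$ cancels, and (4) and (6) give $W(\mathbf E|\mathcal T|-4)\le Kq^9m$. By (9), $\mathbf E|\mathcal T|\le Kq^{9/2}\sqrt m$. ∎

**Proof of Theorem 1 for additive rules.** Replace $B_0$ by $A=B_0\cap[-T,T]^2$. For $t\le T$ this leaves $L_t$ unchanged, and $N^A_t\le N_t$.

Fix $m\le2(T+1)^2$, and let $\tau$ be the first $t$ with $N^A_t>m$. Let $Z$ count the visits to $o$ in periods $0,\dots,\min(T,\tau-1)$. We bound $\mathbf EZ$ uniformly over all finite initial sets.

Put $J=\lceil\log_2(T+1)\rceil$. The *class* of a set is the largest $j\in\{0,\dots,J\}$ for which it is $2^j$-small, or $-1$ if there is none. Divide the periods $0,\dots,\min(T,\tau-1)$ into *epochs* as follows.

- An epoch that starts in class $j\ge0$ lasts $2^j$ periods, unless the class drops below $j$ or the range ends first.
- An epoch that starts in class $-1$ lasts one period.

An epoch that is not cut short is *complete*. By Lemma 1, given its past, each epoch contains at most $K\ln^{9/2}(2T)\sqrt m$ visits in expectation.

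If $B^A_t$ has class $j<J$, it is not $2^{j+1}$-small, so $\tau\le t+2^{j+3}$ with conditional probability at least $1/4$. Cover the periods of class $j$ before $\tau$ greedily by intervals $[t,t+2^{j+3}]$. The expected number of intervals is at most four, and each contains the start of at most nine complete epochs of class $j$. There is at most one complete epoch of class $J$.

Every incomplete epoch except the last is followed by an epoch of lower class. Hence the expected number of epochs is at most $K\ln^2(2T)$, and
$$\mathbf EZ\le\Phi:=K\ln^{13/2}(2T)\sqrt m.$$

Restart the fire after every $\lceil2\Phi\rceil$ visits. Markov's inequality and the strong Markov property give $\Pr(Z\ge k\lceil2\Phi\rceil)\le2^{-k}$. Take $k=\lceil K\ln(T/\delta)\rceil$ and a union bound over the powers of two $m\le2(T+1)^2$.

If $1\le N^A_t\le(T+1)^2$, the theorem follows by using the least power of two $m\ge N^A_t$, for which $t<\tau$. For the other values of $N^A_t$ it is trivial. ∎

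**Proof of Theorem 1 for fast rules.** Starting from a visit to $o$, we couple the fire with oriented percolation $\xi$ of parameter $1-0.69^3>2/3$. After $j$ periods we keep one burning *representative*, within distance $j$ of $o$, in each column indexed by $\xi_j$.

A node adjacent to $a\in\{1,2\}$ representatives fails to burn with probability at most $0.69^a$. So in a column next to $b\in\{1,2\}$ represented columns, all nodes adjacent to representatives fail with probability at most $0.69^{3b}$. Different columns are independent, so the coupling can be continued.

It follows that, for every $\ell\ge1$, the representatives burn at least $c\ell^2$ node-periods in the first $\ell$ periods with probability at least $c$. Call this a successful *trial* of length $\ell$.

For each power of two $\ell\le T+1$, run consecutive trials, each starting at the first visit after the previous trial has ended. Put $k=\lceil K\ln(T/\delta)\rceil$. With probability at least $1-\delta$, there is no such $\ell$ for which the first $k$ trials all take place and fail.

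If $L_t\ge k$, choose $\ell$ with $L_t/2<k\ell\le L_t$. Then $k$ trials are over by period $t$, so $N_t\ge c(L_t/2k)^2$. If $L_t<k$, use $N_t\ge L_t$. ∎

### A.3. Proof of Theorem 2

Let $\varepsilon_{x,t}=|\hat\theta_{x,t}-\theta_{x,t}(\eta_t(x))|$. The true and estimated laws of $B_{t+1}\cap\mathcal X$ are product laws, so their total variation distance is at most $\sum_x\varepsilon_{x,t}$. The regret in period $t$ is therefore at most $2\bar C\sum_x\varepsilon_{x,t}$.

Fix $x$ and drop it from the subscripts, so that $D=D_x$ until the last two paragraphs. Call $t$ an *exposure* if $\eta_t(x)\ne\emptyset$. In all other periods $\varepsilon_t=0$.

**Step 1. Accuracy of the estimator.** For each of the 511 nonempty patterns there are at most $4T^3$ samples, and their centered outcomes are martingale differences. Apply the Azuma–Hoeffding inequality and a union bound. With probability at least $1-KT^{-2}$, every run of $n$ consecutive centered outcomes has mean at most $\sqrt{\iota/n}$ in absolute value.

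Work on this event. Suppose $t\in I$, and the latest $n_*\ge1$ samples come from periods in $I$. Then the true value lies in $I_n$ for all $n\le n_0:=\min\{n_*,\lfloor\iota/\Delta(I)^2\rfloor\}$. The estimate therefore lies in $I_{n_0}$, and
$$\varepsilon_t\le4\sqrt{\iota/n_0}\le4\sqrt{\iota/n_*}+6\Delta(I).\tag{11}$$

At the $j$th occurrence of a pattern at $x$ within $I$, the node $x$ itself has supplied $j-1$ samples. So $\sum_{t\in I}\varepsilon_t\le K\sqrt{|I|\ln T}+6|I|\Delta(I)$, which suffices when $D\le6$.

Assume from now on that $\rho:=D-1\ge6$. Write $Q(r)$ for the square of radius $r$ around $x$. Let $L[s,t]$ count the exposures in $[s,t]$, and put
$$n_r=|B_r\cap Q(\rho-1)|,\qquad N[s,t]=\sum_{r=s}^tn_r.$$

**Step 2. Volume produces samples.** Suppose $y\in Q(\rho-1)$ burns in period $r$. All nine nodes of $y+\mathcal N$ then have nonempty patterns, so $\eta_{r+1}(y)$ equals any given $\eta$ with conditional probability at least $\kappa^9$. These events are independent within a residue class modulo $3\mathbb Z^2$, and some class contains at least $n_r/9$ burning nodes.

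Let $Y[s,t]$ count the occurrences of $\eta$ in $Q(\rho-1)$ during periods $s+1,\dots,t+1$. For small $c$, the process $\exp(cN[s,t]-Y[s,t])$ is a supermartingale in $t$, with mean at most one. So with probability at least $1-KT^{-2}$,
$$Y[s,t]\ge cN[s,t]-4\ln T\quad\text{for all }s\le t<T\text{ and }\eta\ne\emptyset.\tag{12}$$

**Step 3. Exposures produce volume.** We claim that, with probability at least $1-KT^{-2}$, all $s\le t<T$ satisfy
$$N[s,t]\,\Delta([s,t])^2>1\quad\text{or}\quad L[s,t]\le K\ln^8T\sqrt{\Big(1+\frac{t-s}D\Big)N[s,t]}.\tag{13}$$

Fix $s$. Let $\Pr'$ be the law obtained by reweighting the updates in $Q(\rho-2)$ from period $s$ on, so that they follow the frozen rule $\theta_s$. By admissibility, $\Pr'$ and $\Pr$ are equivalent.

Put $T'=\lfloor\rho/3\rfloor-1\ge1$, so that $3T'+1\le\rho-2$. Cut the periods from $s$ on into windows of $T'+1$ periods. Influence travels one node per period. So under $\Pr'$, given the start of a window, the fire in $Q(2T'+1)$ during that window has the same law as a fire on $\mathbb Z^2$ with rule $\theta_s$.

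Apply Theorem 1, with horizon $T'$ and $\delta=T^{-7}$, in each window and at each node of $x+\mathcal N$. Sum over windows using the Cauchy–Schwarz inequality. The second alternative in (13) then holds for all $t$, with $\Pr'$-probability at least $1-9T^{-6}$.

Let $\tau$ be the first $t$ at which both alternatives fail, and let $\zeta_r$ be the density of $\Pr$ with respect to $\Pr'$ on $\mathcal H_r$. At most $9n_r$ reweighted nodes have a nonempty pattern in period $r$. Each multiplies the second moment of the likelihood ratio by at most $1+K\Delta([s,r])^2$, so
$$\mathbf E'\big[(\zeta_{r+1}/\zeta_r)^2\mid\mathcal H_r\big]\le\exp\big(Kn_r\Delta([s,r])^2\big).$$

On $\{\tau<T\}$ we have $\sum_{s\le r<\tau}n_r\Delta([s,r])^2\le1$. Optional stopping gives $\mathbf E'[\zeta_\tau^2;\tau<T]\le K$. By the Cauchy–Schwarz inequality,
$$\Pr(\tau<T)\le K\sqrt{\Pr{}'(\tau<T)}\le KT^{-3}.$$
A union bound over $s$ proves (13).

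**Step 4. Summing the errors.** Work on the events of Steps 1–3. Let $I$ be any interval, with first period $s$, and let $t$ be its $j$th exposure, $j\ge3$. Put $N=N[s,t-2]$. Since $L[s,t-2]\ge j-2$, (13) gives
$$N^{-1/2}\le\Delta(I)+\frac{K\ln^8T\sqrt{1+|I|/D}}{j-2}.$$

The occurrences counted by $Y[s,t-2]$ are samples available in period $t$. So (11) and (12) give $\varepsilon_t\le K\sqrt{(\ln T)/N}+6\Delta(I)$; when $cN<8\ln T$, this holds simply because $\varepsilon_t\le1$. Summing over $j$,
$$\sum_{t\in I}\varepsilon_t\le K\ln^{10}T\,\Big(\sqrt{1+|I|/D}+|I|\Delta(I)\Big).$$
This holds for all intervals at once. The excluded events add at most $K/T$ to $\mathbf E\sum_t\varepsilon_t$, which proves (3).

For (a), partition the horizon into its constant stretches and apply the Cauchy–Schwarz inequality.

For (b), we may assume $0<V\le T$. A partition into $k$ nearly equal intervals makes the inner sum in (3) at most $k+\sqrt{kT/D}+2VT/k$. Take $k=\lceil\min\{\sqrt{VT},(V^2TD)^{1/3}\}\rceil$. ∎

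### A.4. Proof of Theorem 3

Put $a=4^{-9}$. The bus is at $o$ and has unit load, which vanishes if $o$ burns. The operator chooses an output $\alpha\in[0,1]$ and pays
$$2a\alpha+(1-\alpha)\,\mathbb I\{o\notin B_{t+1}\}.$$
The region consists of $Q_o$ and a surrounding ring of nodes that always burn. All nodes burn initially.

Inside $Q_o$, use rule (1) with $p^+=3/4$ and $p^-=2a\pm\epsilon$, where $0<\epsilon\le a$. These rules are monotone and admissible. Put $\ell=\lfloor T/\Lambda\rfloor$. Draw the sign independently and uniformly in each of the periods $0,\ell,\dots,(\Lambda-1)\ell$, and keep it until the next draw.

In the representation of Section A.1, the left and right neighbors of a node are its parents independently with probability $3/4$. Tracing these parents backward from $(o,t)$ gives oriented percolation of parameter $3/4$. If it reaches level 0 or the ring, then $o\in B_t$. Hence $\Pr(o\in B_t)\ge c_0$ for an absolute constant $c_0>0$, whatever the signs.

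When $o\in B_t$, the regret in period $t$ is $\epsilon(1-\alpha)$ under the plus sign and $\epsilon\alpha$ under the minus sign. Take $t=i\ell+j$ with $0\le i<\Lambda$ and $0\le j<\ell$, and condition on the other signs. Let $P^\pm$ be the two laws of $(B_0,\dots,B_t)$. The regret in this period, averaged over the sign, is at least
$$\tfrac\epsilon2\big(c_0-\|P^+-P^-\|_{\rm TV}\big).$$

The two laws differ in at most $4D^2j$ Bernoulli updates, each with relative entropy at most $K\epsilon^2$. By Pinsker's inequality, $\|P^+-P^-\|_{\rm TV}\le K\epsilon D\sqrt j$.

Taking $\epsilon=a$ and keeping only the periods with $j=0$ gives average regret at least $c\Lambda$. Taking $\epsilon=c_1/(D\sqrt\ell)$ with $c_1$ small gives average regret at least $c_0\epsilon\Lambda\ell/4\ge c\sqrt{\Lambda T}/D$. Some deterministic sign sequence attains the larger of the two bounds. ∎
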